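# A Short Proof of the $T^{-1/3}$ Bound for a Corrected Mirror Descent Control Algorithm on Weakly Regular Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We consider adaptive control of a weakly regular finite Markov chain with known transition probabilities and bounded, independent, stationary losses of unknown mean. Nazin and Miller stated an asymptotic bound of order $T^{-1/3}\sigma(N\ln(KN))^{1/3}$ on the excess loss of a mirror descent algorithm for this problem. Two-state examples show that the statement is false as printed. We prove the same bound, with the same assumptions on the chain and the same tuning, after two corrections. Exploration is applied to the state–action frequencies instead of the action probabilities, and consecutive update instants must have bounded ratio. The constant is absolute when this ratio is at most two. The proof uses no potential function and no mixing estimate, and it also identifies the leading term of the excess loss.

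## I. INTRODUCTION

The optimal stationary control of a finite Markov chain solves a linear program in the state–action frequencies. When the mean losses are unknown, it is natural to run stochastic mirror descent on this program while operating the chain. Nazin and Miller studied this approach first with stationary probabilities bounded away from zero [2], and then for weakly regular chains [1]. Theorem 1 of [1] asserts that

$$\limsup_{T\to\infty}T^{1/3}\big(\mathbb E\Phi_T-A_{\min}\big)\le O(1)\,\sigma\,(N\ln(KN))^{1/3}\tag{1}$$

with an absolute constant, whenever the intervals between updates tend to infinity. Here $\Phi_T$ is the average loss, $A_{\min}$ its optimal stationary value, $K$ the number of states, $N$ the number of actions, and $\sigma$ a bound on the losses.

We know of no other proof of (1) for this scheme. Related methods for adversarial losses appear in [3], under uniform mixing, and in [4]. Algorithms of a different kind attain faster rates [5], so the question here concerns mirror descent itself.

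**We do not prove the printed statement, because it is false** (Proposition 1). We prove (1) for all the chains and losses admitted in [1], after moving the exploration step and bounding the ratio of consecutive update instants (Theorem 1). Neither correction can be omitted.

The argument in [1] combines a second-order expansion of a potential, a variance estimate, entropy duality, a mixing bound, Lipschitz estimates and a balancing of parameters. Ours rests on one observation. The dual variable obeys a law of large numbers, so the Gibbs weights of non-optimal vertices are summable, and only the cost of exploration remains. Beyond elementary facts on finite chains, we use only linear programming duality and Azuma's inequality.

Several ideas are borrowed.

- Dividing each loss by its probability after exploration has been mixed in comes from [6].
- Concentration of the cumulative loss estimates is used to bound exponential weights for stochastic bandits in [7], [8].
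- The martingale decomposition through the Poisson equation is standard [9], [10], as is the expression of regret through reduced costs [11].
- Lemma 1 is in the spirit of entrywise perturbation theory [12]. Its sign argument is a discrete form of Kato's inequality.

Section II sets up the problem, Section III states the results, and Section IV describes the strategy. The Appendix contains the proofs.

## II. STATEMENT OF PROBLEM

The model is that of [1]. For vectors and matrices, $\|x\|$ is the sum of the absolute values of the entries, and $\langle x,y\rangle$ is the sum of the entrywise products. Inequalities between matrices are entrywise.

### A. Preliminary assumptions

At time $t=0,1,\dots$ the controller observes a state $i_t\in\{1,\dots,K\}$, chooses an action $\ell_t\in\{1,\dots,N\}$, and observes the resulting loss $\xi_{t+1}$. Here $K,N\ge2$. Let $\mathcal F_t$ be generated by all observations preceding the choice of $\ell_t$, including $i_t$. The transition probabilities are known:

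$$\mathbb P\{i_{t+1}=j\mid\mathcal F_t,\ell_t\}=\pi^{\ell_t}_{i_tj}.$$

**A1.** The array of potential losses at step $t$, one for each pair $(i,\ell)$, is independent of the earlier arrays and of the states and actions up to and including step $t$.

**A2.** The losses are nonnegative. Their unknown means $a=(a_{i\ell})$ do not depend on time.

**A3.** The losses are almost surely at most $\sigma$.

We use A1–A3 only through

$$0\le\xi_{t+1}\le\sigma,\qquad \mathbb E\{\xi_{t+1}\mid\mathcal F_t,\ell_t\}=a_{i_t\ell_t}.\tag{2}$$

The average loss is $\Phi_T=T^{-1}\sum_{t=1}^T\xi_t$.

### B. Control strategies

A stationary strategy is a stochastic matrix $d=(d^{i\ell})$ of action probabilities. It gives the transition matrix $\Pi(d)$ with entries $\sum_\ell d^{i\ell}\pi^\ell_{ij}$. For a $K\times N$ matrix $c$, put

$$p_i(c)=\sum_\ell c^{i\ell},\qquad F_{ij}(c)=\sum_\ell c^{i\ell}\pi^\ell_{ij}.$$

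The stationary state–action frequencies form the polytope

$$C=\Big\{c\ge0:\ \|c\|=1,\ \ \sum_iF_{ij}(c)=p_j(c)\ \text{ for all }j\Big\}.$$

For $c\in C$, both the row sums and the column sums of $F(c)$ equal $p(c)$.

### C. Weak regularity assumption

**A4.** If all entries of $d$ are positive, then $\Pi(d)$ is regular, and in particular irreducible.

Let $C_+$ be the set of strictly positive matrices in $C$. By A4, the formula

$$d^{i\ell}=c^{i\ell}/p_i(c)\tag{3}$$

is a bijection from $C_+$ onto the positive stationary strategies. The strategy (3) has stationary distribution $p(c)$ and mean loss $\langle a,c\rangle$. Since $C_+$ is nonempty, it is dense in $C$, and

$$A_{\min}\triangleq\inf_{c\in C_+}\langle a,c\rangle=\min_{c\in C}\langle a,c\rangle.\tag{4}$$

## III. MAIN RESULTS

The strategy is updated at prescribed integer instants $0=t_0<t_1<\cdots$. As in [1], its parameters for $t_s\le t<t_{s+1}$ are

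$$\beta_t=\beta_0(t_s+1)^{2/3},\qquad\varepsilon_t=\varepsilon_0(t_s+1)^{-1/3},\tag{5}$$

where $\beta_0,\varepsilon_0>0$. Put $q=\limsup_{s\to\infty}t_{s+1}/t_s$.

**Theorem 1.** *Assume A1–A4 and $q<\infty$. For any initial state, any $c_0\in C_+$ and any $\beta_0,\varepsilon_0>0$, the corrected strategy of Section IV satisfies*

$$T\big(\mathbb E\Phi_T-A_{\min}\big)=\big(\langle a,c_0\rangle-A_{\min}+o(1)\big)\sum_{t<T}\varepsilon_t.\tag{6}$$

*In particular, with the choice $\varepsilon_0=\kappa(N\ln(KN))^{1/3}$ of [1], where $\kappa>0$ is an absolute constant,*

$$\limsup_{T\to\infty}T^{1/3}\big(\mathbb E\Phi_T-A_{\min}\big)\le\tfrac32\,\kappa\,q^{1/3}\,\sigma\,(N\ln(KN))^{1/3}.\tag{7}$$

*Remark 1.* For $q\le2$ and $\kappa=1$, this gives (1) with constant 2. Any sequence of instants satisfies $q\le2$ once the powers of two are added to it. The intervals $t_{s+1}-t_s$ may tend to infinity arbitrarily slowly, or stay bounded. As in (1), the limit is taken for a fixed chain and fixed loss distributions.

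The next statement explains why corrections are needed. The original algorithm is recalled in Remark 2.

**Proposition 1.** *Fix any $\sigma,\beta_0,\varepsilon_0>0$ and any update instants. In each of the following cases there is a problem with $K=N=2$, satisfying A1–A4, on which the original algorithm of [1] behaves as stated.*

*(a) For any given $\delta\in(0,1)$, the left side of (1) is at least $\sigma\varepsilon_0/(4\delta)$. It is infinite if $q=\infty$.*

*(b) If $q<\infty$, then $\liminf_{T\to\infty}(\mathbb E\Phi_T-A_{\min})>0$.*

Thus the printed theorem fails even if its constant may depend on the chain. Part (a) uses only the rule for drawing actions, so changing the gradient estimate alone cannot restore (1).

## IV. DEFINITION OF THE RANDOMIZED STRATEGY

Let $w_1,\dots,w_m$ be the vertices of $C$. For a probability vector $\theta$, write $\psi(\theta)=\sum_k\theta^{(k)}w_k$. Put $\alpha_t=\varepsilon_t/(1+\varepsilon_t)$.

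1) Choose $c_0\in C_+$ and set $\zeta_0=0\in\mathbb R^{K\times N}$.

2) For $t_s\le t<t_{s+1}$, let $c_t=c_{t_s}$ and obtain $d_t$ from $c_t$ by (3). Draw $\ell_t$ from row $i_t$ of $d_t$, and update

$$\Xi_{t+1}^{i\ell}=\frac{\xi_{t+1}\mathbf 1\{i_t=i,\ \ell_t=\ell\}}{c_t^{i\ell}},\qquad\zeta_{t+1}=\zeta_t+\Xi_{t+1}.\tag{8}$$

3) At each instant $t_s$ with $s\ge1$, set

$$\theta_s^{(k)}=\frac{\exp(-\langle w_k,\zeta_{t_s}\rangle/\beta_{t_s})}{\sum_{j=1}^m\exp(-\langle w_j,\zeta_{t_s}\rangle/\beta_{t_s})},\tag{9}$$

$$c_{t_s}=(1-\alpha_{t_s})\,\psi(\theta_s)+\alpha_{t_s}c_0.\tag{10}$$

The strategy does not use the horizon $T$.

*Remark 2.* The original algorithm also uses (5), (8) and (9). It takes $c_{t_s}=\psi(\theta_s)$ in place of (10), and explores by drawing action $\ell$ with probability

$$(1-\alpha_t)\,d_t^{i_t\ell}+\alpha_t/N.\tag{11}$$

The normalization of this mixture is immaterial: Proposition 1 holds for any deterministic weights $\alpha_t\in(0,1]$ with $\alpha_t/\varepsilon_t\to1$.

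*Remark 3.* The only change to the algorithm is therefore that mixing precedes the map (3) instead of following it. If $c_0$ corresponds to the uniform strategy, the corrected rule is again a mixture with the uniform distribution. Its weight in state $i$ is $\alpha_tp_i(c_0)/p_i(c_t)$, and the stationary average of these weights is $\alpha_t$.

## V. CONCLUSIONS

The bound of [1] holds under A1–A4 when exploration takes place in the polytope of frequencies and $q\le2$. More generally, its constant is proportional to $q^{1/3}$ for finite $q$. To first order, the excess loss is the cost of mixing in $c_0$. Neither $\beta_0$ nor the number of vertices enters this term, so a fixed $\varepsilon_0$ gives an asymptotic bound independent of $K$ and $N$. The time needed to reach this regime depends on the problem, and we claim no uniform finite-horizon bound.

## APPENDIX

The letter $B$ denotes positive constants that may change from line to line. They may depend on the problem and on the parameters of the strategy, but not on time or on the random outcome.

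Azuma's inequality [13] states that a martingale with $M_0=0$, whose first $t$ increments are at most $b$ in absolute value, satisfies
$$\mathbb P\{|M_t|\ge x\}\le2e^{-x^2/(2tb^2)},\qquad x>0.$$

### A. Proof of Theorem 1

For $c,c'\in C_+$ and $x\in\mathbb R^K$, define

$$(L_cx)(i)=\sum_jF_{ij}(c)\big(x(i)-x(j)\big),\qquad\rho(c,c')=\max_{i,\ell}\big|\ln c^{i\ell}-\ln c'^{\,i\ell}\big|.$$

**Lemma 1.** *Fix a state $k$. For $c\in C$ with $c\ge\alpha c_0$, $\alpha>0$, the equations*

$$(L_ch)(i)=\mathbf 1\{i=k\}-p_i(c)\ \ \text{for all }i,\qquad h(1)=0\tag{12}$$

*have a unique solution $h_c$. If also $c'\in C$ and $c'\ge\alpha c_0$, then*

$$\|h_c\|\le B/\alpha,\qquad\|h_{c'}-h_c\|\le B\rho(c,c')/\alpha,$$

*where $B$ depends only on the transition probabilities and on $c_0$.*

*Proof.* Write $F=F(c)$. For every vector $x$ and every state $n$,

$$\sum_jF_{nj}\,|x(n)-x(j)|\le\|L_cx\|.\tag{13}$$

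To see this, subtract a constant so that $x(n)=0$. Put $s_i=\operatorname{sign}x(i)$, so that $s_n=0$. As $F$ has equal row and column sums,

$$\|L_cx\|\ge\sum_{i,j}F_{ij}\big(|x(i)|-s_ix(j)\big)=\sum_{i,j}F_{ij}\big(|x(j)|-s_ix(j)\big).$$

Every term of the last sum is nonnegative, and the terms with $i=n$ give (13).

Now $F\ge\alpha F(c_0)$, and by A4 the positive entries of $F(c_0)$ connect all states. Applying (13) along paths from state 1 gives

$$\|x\|\le(B/\alpha)\|L_cx\|\quad\text{whenever }x(1)=0.\tag{14}$$

Hence $L_c$ maps $\{x:x(1)=0\}$ injectively into the space of vectors with zero sum. The dimensions agree, so the map is onto. The right side of (12) has zero sum and norm at most 2. This proves existence, uniqueness and the first bound.

If $\rho=\rho(c,c')\ge1$, the second bound follows from the first. Otherwise $|c'-c|\le2\rho c$ entrywise. By (13), the vector

$$L_{c'}(h_{c'}-h_c)=p(c)-p(c')+(L_c-L_{c'})h_c$$

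then has norm at most $2\rho(1+2K)$. Apply (14) with $c'$ in place of $c$. ∎

Introduce the weighted visit counts

$$v_t^i=\frac{\mathbf 1\{i_t=i\}}{p_i(c_t)},\qquad V_t^i=\sum_{\tau<t}v_\tau^i.$$

**Lemma 2.** *For any update instants and each $t\ge1$, with probability at least $1-B\exp(-t^{1/12}/B)$,*

$$\max_i|V_t^i-t|+\|\zeta_t-ta\|\le Bt^{7/8}.\tag{15}$$

*Proof.* Since $c_t\ge\alpha_tc_0$, each of $1/\alpha_t$, $v_t^i$ and $\|\Xi_{t+1}\|$ is at most $B(t+1)^{1/3}$.

*Step 1: the strategy moves slowly.* Put $y_s=\zeta_{t_s}/\beta_{t_s}$. Each entry of $y_s$ starts at zero and stays nonnegative, so its total variation is at most twice the sum of its increases. Since $\beta_{t_s}$ increases,

$$y_{s+1}-y_s\le\sum_{t_s<\tau\le t_{s+1}}\frac{\Xi_\tau}{\beta_0\tau^{2/3}}.$$

Therefore

$$\sum_{s:\,t_{s+1}\le t}\|y_{s+1}-y_s\|\le\frac2{\beta_0}\sum_{\tau=1}^t\frac{\|\Xi_\tau\|}{\tau^{2/3}}\le B\big(t^{1/2}+t^{-1/2}\|\zeta_t\|\big).$$

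For the last inequality, use $\|\Xi_\tau\|\le B\tau^{1/3}$ when $\tau\le t^{3/4}$, and $\tau^{-2/3}\le t^{-1/2}$ otherwise.

For $s\ge1$, the matrix $c_{t_s}$ is a positive combination of the fixed nonnegative matrices $w_1,\dots,w_m,c_0$. By (9) and (10), the next update changes the logarithm of each coefficient by at most

$$2\|y_{s+1}-y_s\|+\ln(\varepsilon_{t_s}/\varepsilon_{t_{s+1}}).$$

The same bound therefore holds for $\rho(c_{t_s},c_{t_{s+1}})$. Up to time $t$, the logarithmic terms sum to at most $\frac13\ln(t+1)$. Also $\rho(c_0,c_{t_1})\le B$. Thus

$$\sum_{\tau<t}\rho(c_\tau,c_{\tau+1})\le B\big(t^{1/2}+t^{-1/2}\|\zeta_t\|\big).\tag{16}$$

*Step 2: two martingales.* Fix $k$ and put $h_\tau=h_{c_\tau}$. Dividing (12) at $i=i_\tau$ by $p_{i_\tau}(c_\tau)$ gives

$$v_\tau^k-1=h_\tau(i_\tau)-\mathbb E\{h_\tau(i_{\tau+1})\mid\mathcal F_\tau\}.$$

Summing over $\tau<t$, we obtain

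$$V_t^k-t=M_t^k+h_0(i_0)-h_t(i_t)+\sum_{\tau<t}(h_{\tau+1}-h_\tau)(i_{\tau+1}),\tag{17}$$

where $M^k$ is the martingale with increments $h_\tau(i_{\tau+1})-\mathbb E\{h_\tau(i_{\tau+1})\mid\mathcal F_\tau\}$. By (2), (3) and (8), each $\zeta_t^{k\ell}-a_{k\ell}V_t^k$ is also a martingale.

Up to time $t$, all these martingales have increments bounded by $Bt^{1/3}$. By Azuma's inequality, with the probability stated in the lemma they are all at most $t^{7/8}$ in absolute value at time $t$. On that event, Lemma 1 with $\alpha=\alpha_t$, together with (16) and (17), gives

$$\max_i|V_t^i-t|+\|\zeta_t-ta\|\le Bt^{7/8}+Bt^{-1/6}\|\zeta_t\|.$$

Substitute $\|\zeta_t\|\le\|\zeta_t-ta\|+t\|a\|$. Once $Bt^{-1/6}\le1/2$, rearranging gives (15). The finitely many remaining values of $t$ are covered by enlarging $B$. ∎

We can now compute the excess loss. By linear programming duality applied to (4), there is $g\in\mathbb R^K$ such that

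$$r_{i\ell}\triangleq a_{i\ell}-A_{\min}+\sum_j\pi_{ij}^\ell\,g(j)-g(i)\ge0\quad\text{for all }i,\ell.$$

For $c\in C$ we have $\langle r,c\rangle=\langle a,c\rangle-A_{\min}$. Along the trajectory, the terms containing $g$ telescope in expectation, so

$$T(\mathbb E\Phi_T-A_{\min})=\sum_{t<T}\mathbb E\,r_{i_t\ell_t}+O(1)=\sum_{t<T}\mathbb E\sum_{i,\ell}r_{i\ell}\,c_t^{i\ell}\,v_t^i+O(1).\tag{18}$$

Here $O(1)$ means bounded in $T$. For $t\ge t_1$, split $c_t$ into the two terms of (10).

*The Gibbs term has bounded total cost.* Let $w_*$ be an optimal vertex and put $n=t_s$. On the event (15) at time $n$, every vertex with $\langle r,w_k\rangle>0$ satisfies

$$\theta_s^{(k)}\le\exp\Big(-\frac{\langle w_k-w_*,\zeta_n\rangle}{\beta_n}\Big)\le\exp\Big(-\frac{n\langle r,w_k\rangle-Bn^{7/8}}{\beta_0(n+1)^{2/3}}\Big)\le Be^{-n^{1/3}/B}.$$

Hence $\mathbb E\langle r,\psi(\theta_s)\rangle\le B\exp(-t_s^{1/12}/B)$. Since $q<\infty$, we have $t_s\ge t/B$ for $s\ge1$ and $t_s\le t<t_{s+1}$. The Gibbs term therefore contributes to (18) a nonnegative amount, at most

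$$\sum_{t\ge1}Bt^{1/3}\exp(-t^{1/12}/B)<\infty.$$

*The exploration term gives (6).* Up to $O(1)$, its contribution is

$$\sum_{i,\ell}r_{i\ell}\,c_0^{i\ell}\sum_{t<T}\alpha_t\,\mathbb Ev_t^i.$$

Lemma 2 and $V_t^i\le Bt^{4/3}$ give $\mathbb EV_t^i=t+o(t)$. The sequence $\alpha_t$ is nonincreasing with divergent sum, so summation by parts yields

$$\sum_{t<T}\alpha_t\,\mathbb Ev_t^i=\alpha_{T-1}\mathbb EV_T^i+\sum_{t=1}^{T-1}(\alpha_{t-1}-\alpha_t)\,\mathbb EV_t^i=(1+o(1))\sum_{t<T}\alpha_t.$$

Since $\alpha_t/\varepsilon_t\to1$, this proves (6). Finally, $\langle a,c_0\rangle-A_{\min}\le\sigma$ and $\varepsilon_t\le(q^{1/3}+o(1))\,\varepsilon_0(t+1)^{-1/3}$. Summing over $t<T$ gives (7). ∎

*Remark 4.* The lower bound in (6) did not use $q<\infty$. At $T=t_{s+1}$,

$$T^{-2/3}\sum_{t<T}\varepsilon_t\ge\varepsilon_0\Big(\frac{t_{s+1}}{t_s+1}\Big)^{1/3}.\tag{19}$$

So $q<\infty$ is also necessary for the corrected strategy to have rate $T^{-1/3}$, unless $c_0$ is already optimal.

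### B. Proof of Proposition 1

This subsection is not needed for Theorem 1. In both examples the losses are deterministic and $i_0=1$.

*(a)* The loss is $0$ in state 1 and $\sigma$ in state 2. In state 1, action 1 stays and action 2 moves to state 2. In state 2, either action returns to state 1 with probability $\delta$. For positive $d$, all entries of $\Pi(d)$ are positive, so A4 holds. Clearly $A_{\min}=0$.

Put $x_t=\mathbb P\{i_t=2\}$. By (11), once $\alpha_t\le2\delta$,

$$x_{t+1}\ge(1-\delta)x_t+\tfrac12\alpha_t(1-x_t)\ge x_t+\tfrac12\alpha_t-2\delta x_t.$$

Summation gives

$$T\,\mathbb E\Phi_T=\sigma\sum_{t<T}x_t\ge\Big(\frac\sigma{4\delta}-o(1)\Big)\sum_{t<T}\varepsilon_t.$$

The two claims follow from $\sum_{t<T}\varepsilon_t\ge\varepsilon_0T^{2/3}$ and from (19).

*(b)* Let all transition probabilities equal $1/2$, and let

$$a_{11}=\sigma/2,\qquad a_{12}=\sigma,\qquad a_{21}=a_{22}=0.$$

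Then A4 holds and $A_{\min}=\sigma/4$. The polytope $C$ consists of the nonnegative matrices with both row sums equal to $1/2$. The Gibbs distribution on its four vertices factorizes over the states. With $X_t=\zeta_t^{11}-\zeta_t^{12}$, the original algorithm has, for $s\ge1$,

$$c_{t_s}^{11}+c_{t_s}^{12}=\tfrac12,\qquad c_{t_s}^{12}/c_{t_s}^{11}=\exp\big(X_{t_s}/(2\beta_{t_s})\big).\tag{20}$$

Take a large power of two $n\ge4t_1$. Let $\mathcal E$ be the event that the pair $(1,1)$ occurs at every time $t<n$, and at least once in every interval $[2^j,2^{j+1})$ with $2^j\ge n$. Given all earlier pairs, $(1,1)$ has probability at least $\alpha_t/4$ at time $t$. The conditional probability of missing it throughout the $j$th interval is thus at most $\exp(-2^{2j/3}/B)$. These numbers are less than one and summable, so $\mathbb P(\mathcal E)>0$.

We show by induction that $X_t\ge\sigma t$ on $\mathcal E$. This holds for $t\le n$, because each visit to $(1,1)$ adds at least $\sigma$ to $\zeta^{11}$.

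Let $t>n$ and assume the claim at all earlier times. By (20), every earlier visit to $(1,2)$ had $c^{12}\ge1/4$, so $\zeta_t^{12}\le4\sigma t$. There was also a visit to $(1,1)$ at some time $\tau\in(t/4,t)$. The update instant with $t_s\le\tau<t_{s+1}$ satisfies $s\ge1$ and $t_s\ge t/B$, with $B$ independent of $n$, because $q<\infty$. By (20), that visit alone added to $\zeta^{11}$ at least

$$\sigma\exp\big(\sigma t_s/(2\beta_{t_s})\big)\ge\sigma\exp(t^{1/3}/B)\ge5\sigma t,$$

provided $n$ was chosen large enough. Hence $X_t\ge\sigma t$, which completes the induction.

It follows that $\mathbb P\{d_t^{12}\ge1/2\}\ge\mathbb P(\mathcal E)$ for all $t\ge t_1$. The state $i_t$ is uniform and independent of $d_t$, so (11) gives $\mathbb P\{i_t=1,\ \ell_t=2\}\ge\mathbb P(\mathcal E)/4$. Therefore

$$\mathbb E\xi_{t+1}-A_{\min}=\frac\sigma2\,\mathbb P\{i_t=1,\ \ell_t=2\}\ge\frac\sigma8\,\mathbb P(\mathcal E)>0$$

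for all $t\ge t_1$, which proves (b). ∎
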